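# Critical Order of a Cascade Extended State Observer for Smooth Disturbances under Small Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Łakomy and Madonski introduced the cascade extended state observer (ESO), they left open how to choose its depth and gains. We solve this design problem asymptotically, for the worst-case steady-state error, as the noise bound $N$ tends to zero. The total disturbance has known bounds on all derivatives, subject to a scaling condition that covers the band-limited, analytic and Gevrey classes. We find the leading term, with its constant, of the least error of a stable linear time-invariant observer whose order is proportional to the logarithm of the disturbance-to-noise ratio. A cascade whose levels pass on their innovations attains it. The law has a sharp threshold: such observers match the best causal observer of any kind exactly when their order reaches a critical value, given by the total variation of a Bode phase. For analytic disturbances the critical order is $\frac4{\pi^2}\log(1+\sqrt2)\log\frac1N$, for every plant order. For band-limited disturbances no multiple of $\log\frac1N$ suffices, and the loss is given by a theta function. The same law governs active disturbance rejection control of nonlinear plants with linear growth and a small input gain error.

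## 1. Introduction

Active disturbance rejection control (ADRC) [1, 2] lumps everything unknown about a plant into a total disturbance, estimates it with an extended state observer (ESO), and cancels it. Measurement noise limits this strategy, because a faster observer amplifies more of it [3]. Łakomy and Madonski [4] connected several ESOs in a cascade, each reconstructing what its predecessors had missed, and experiments followed in [5]. Their simulations indicated that adding levels eventually stops paying. They posed the choice of depth and gains as an open question.

Existing optimality results do not answer it. Under a bound on one derivative, tuned high-gain observers [6] and sliding-mode differentiators [7] attain the optimal power of the noise level. Seeber and Haimovich [8, 9] identified the best worst-case errors and constructed optimal exact differentiators, now of arbitrary order. These errors are governed by the Landau–Kolmogorov constants of the half-line [10]. For quadratic criteria there are closed formulas of Yovits and Jackson [11] and of Kalyabin [12]. In all these works, either the signal model dictates the number of states or the number is unrestricted. Depth becomes a real design variable when the disturbance is smooth, as the external disturbances simulated in [4] are.

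In this work we determine what a given number of states can achieve for smooth disturbances. Under Assumptions 1–3 below, and in the small-noise limit, we obtain:

- the exact asymptotic error of the best linear time-invariant observer of logarithmic order, a cascade that attains it, and the critical order beyond which neither more states nor nonlinearity improve the leading term (Theorem 1);
- a lower bound, weaker by a factor of order $\log\log(1/N)$ in the Gevrey classes, on the order of nonlinear observers with continuous state (Proposition 2);
- the same law in closed loop, for plants with linear growth and a small gain error (Theorem 2).

The interconnection of [4] has to be modified. At every depth its error is at least of order $N^{(n+1)/(2n+1)}$, where $n$ is the plant order (Proposition 1). In the Gevrey classes the modified cascade achieves $N$ times a power of $\log(1/N)$.

We borrow Bode's integral relations [13], the duality argument of optimal recovery [14], and the discretization of logarithmic potentials used for Zolotarev's problem [15]. To our knowledge, the finite-order law and its threshold are new.

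*Notation.* If $G$ is the Fourier–Laplace transform of a finite measure, $\|G\|_1$ is the total variation of that measure, that is, the peak-to-peak gain. The operator $|\partial|$ is the derivative of the Hilbert transform, with Fourier symbol $|k|$. We write $a\sim b$ if $a/b\to1$ as $N\to0$. Positive constants $c,C$ do not depend on $N$. We put
$$\kappa_n=\frac{4^n\,n!}{(2n)!}.$$
The classical facts (F1)–(F3) are listed in Appendix A.

## 2. Preliminaries: standard cascade ESO

As in [4], consider the plant of order $n\ge1$
$$x^{(n)}=f(\mathbf x,t)+g(\mathbf x,t)u+d^*(t)=d+\hat gu,\qquad y=x+w. \tag{1}$$
Here $\mathbf x=(x,\dots,x^{(n-1)})$, the constant $\hat g\neq0$ is known, and $d$ is the total disturbance. Until Section 3.4, $d$ is treated as a signal.

**Assumption 1.** The noise is measurable and $|w|\le N$.

**Assumption 2.** The disturbance belongs to $\mathcal D=\{d\in C^\infty(\mathbb R):|d^{(k)}|\le M_k\text{ for all }k\ge0\}$, where the $M_k>0$ are fixed and known.

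For $\omega>0$ define
$$D(\omega)=\inf_k\frac{M_k}{\omega^k},\qquad \Lambda(\omega)=\log_+\frac{D(\omega)}{N\omega^n},\qquad \omega_c=\sup\{\omega:\Lambda(\omega)>0\},\qquad \lambda=\log\frac{M_0}{N\omega_c^n}.$$
Thus $D(\omega)$ is the largest amplitude of a sinusoid of frequency $\omega$ in $\mathcal D$. The function $\Lambda$ is the logarithmic disturbance-to-noise ratio at the output, and $\omega_c$ is its crossover frequency.

**Assumption 3.** $D\not\equiv0$. As $N\to0$, we have $\lambda\to\infty$ and $\Lambda(\omega_c\eta)/\lambda\to\ell(\eta)$ for $0<\eta<1$, where $\ell(0+)=1$.

We set $\ell(0)=1$ and $\ell(\eta)=0$ for $\eta\ge1$, and extend $D,\Lambda,\ell$ evenly. The profile $\ell$ is nonincreasing in $|\eta|$.

**Remark 1.** Assumption 3 holds for $M_k=MB^k(k!)^\sigma$, $\sigma\ge0$, with $\lambda\sim\log(1/N)$. In the band-limited case $\sigma=0$, we have $\omega_c=B$ for small $N$, and $\ell=1$ on $(-1,1)$. For $\sigma>0$, Stirling's formula gives $\log(M/D(\omega))=(\sigma+o(1))(\omega/B)^{1/\sigma}$ as $\omega\to\infty$. Hence $\omega_c\sim B(\lambda/\sigma)^\sigma$ and $\ell(\eta)=(1-|\eta|^{1/\sigma})_+$.

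We work in steady state, so all signals are defined on $\mathbb R$. An *observer* is any rule that produces $\hat d(t)$ from $y$ and $u$ on $(-\infty,t]$. Its *error* is the supremum of $|\hat d(t)-d(t)|$ over $t$, admissible $d$ and $w$, bounded inputs $u$, and solutions $x$. A *linear observer of order $p$* is a linear time-invariant system with $p$ states and a Hurwitz state matrix.

Let $E_p$ be the infimum of the error over linear observers of order at most $p$. Let $E_\infty$ be the infimum over all observers.

Suppose that a linear observer has error $E$ and transfer function $K$ from $y$ to $\hat d$. Set $u=0$, and test it first with noise alone and then with a sinusoid. This gives
$$\|K\|_1\le\frac EN,\qquad |(i\omega)^n-K(i\omega)|\le\frac EN\,e^{-\Lambda(\omega)}\quad(0<|\omega|<\omega_c). \tag{2}$$

**Proposition 1.** Under Assumptions 1–3 and for $N\le1$, the cascade ESO of [4] has error at least $cN^{(n+1)/(2n+1)}$. The constant is independent of the number $r$ of levels and of the bandwidths $\omega_{o1}\le\dots\le\omega_{or}$.

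*Proof.* Put
$$G_j=\Big(\frac{\omega_{oj}}{s+\omega_{oj}}\Big)^{n+1},\qquad S_j=\Big(\frac s{s+\omega_{oj}}\Big)^{n+1},\qquad B_j=1-G_j-S_j.$$
Let $Y_j$ be the measurement of level $j$ minus the $n$-fold integral of its known input. The level has innovation $S_jY_j$ and disturbance estimate $s^nG_jY_j$. The next level measures its output estimate and adds its disturbance estimate to the known input, so $Y_{j+1}=B_jY_j$. Therefore $K=s^nF$, where
$$F=\sum_{j=1}^rG_jB_1\cdots B_{j-1},\qquad 1-F=\sum_{j=1}^rS_jB_1\cdots B_{j-1}+B_1\cdots B_r.$$
All factors are nonnegative for $s>0$. Hence $E\ge NK(\omega_{o1})\ge2^{-n-1}N\omega_{o1}^n$.

Let $|s|\le\gamma\omega_{o1}$ with $\gamma$ small. Then $B_j=(n+1)(s/\omega_{oj})(1+O(\gamma))$, and the sum in $1-F$ equals $(s/\omega_{o1})^{n+1}(1+O(\gamma))$. If $r\ge n+2$, the last product is absorbed in this expression. Otherwise it equals $bs^r(1+O(\gamma))$ with $b>0$. The two terms add if $r=n+1$, and they cannot cancel at both $s$ and $s/2$ if $r\le n$.

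Fix $\omega_0$ with $D(\omega_0)>0$ and put $\omega=\min(\omega_0,\gamma\omega_{o1})$. A sinusoid of frequency $\omega$ or $\omega/2$ now gives $E\ge c\min(1,\omega_{o1}^{-n-1})$. Combining the two bounds proves the claim. ∎

## 3. Main result: critical order

### 3.1. Concept

We keep a standard ESO as the first level, but let every level pass on its *innovation*:
$$\begin{aligned}\dot\xi_1&=A_1\xi_1+b\hat gu+l_1e_1,& e_1&=y-c_1^\top\xi_1,\\ \dot\xi_j&=A_j\xi_j+l_je_j,& e_j&=e_{j-1}-c_j^\top\xi_j,\qquad j=2,\dots,r.\end{aligned} \tag{3}$$
The later levels have order at most two. Level $j$ multiplies the innovation by
$$S_j=\frac{\det(sI-A_j)}{\det(sI-A_j+l_jc_j^\top)},$$
whose zeros and poles can be assigned freely. Thus $S=S_1\cdots S_r$ can be $(s/(s+\omega_{o1}))^{n+1}$ times any real stable rational function equal to $1$ at infinity.

Put $\hat x=\sum_jc_j^\top\xi_j=y-e_r$. If $1-S=O(s^{-n-1})$ at infinity, then $\hat d=\hat x^{(n)}-\hat gu$ is a fixed linear combination of the states, and
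$$\hat d-d=Kw-Sd,\qquad K=s^n(1-S). \tag{4}$$

To suppress $Sd$, the attenuation $\log(1/|S|)$ has to cover $\Lambda$. It turns out that the area under the attenuation determines the noise gain, while the variation of the associated phase determines the order. Accordingly, for $U\in L^1(\mathbb R)$ and $\theta\in(0,\infty]$ define
$$\mathcal V(U)=\frac1{2\pi}\sup\Big\{\int U\,|\partial|\phi:\ \phi\in C_c^\infty,\ |\phi|\le1\Big\},\qquad \mathcal B(\theta)=\inf\Big\{\frac1\pi\int U:\ U\ge\ell,\ \mathcal V(U)\le\theta\Big\}.$$
Here $2\pi\mathcal V(U)$ is the total variation of the Hilbert transform of $U$. Up to sign, this transform is the phase that Bode's gain–phase relation assigns to the log-gain $U$. Note that $\mathcal B(\infty)=\frac1\pi\int\ell$.

**Theorem 1.** Let Assumptions 1–3 hold, let $N\to0$, and let $p/\lambda\to\theta\in(0,\infty]$. Then
$$E_p\sim\kappa_nN\big(\lambda\omega_c\,\mathcal B(\theta)\big)^n,\qquad \frac{E_p}{E_\infty}\to\Big(\frac{\mathcal B(\theta)}{\mathcal B(\infty)}\Big)^n. \tag{5}$$
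For every $\varepsilon>0$ and all small $N$, a cascade (3) with at most $p$ states has error at most $(1+\varepsilon)E_p$. Moreover,
$$E_p/E_\infty\to1\quad\text{if and only if}\quad\theta\ge\theta^*:=\mathcal V(\ell). \tag{6}$$

The threshold $\theta^*$ depends only on the profile. The upper bound in (5) is proved in Section 3.2 and the lower bound in Section 3.3. Statement (6) then follows from the next lemma.

**Lemma 1.** The function $\mathcal B$ is finite and continuous on $(0,\infty]$. We have $\mathcal B(\theta)=\mathcal B(\infty)$ if and only if $\theta\ge\theta^*$.

*Proof.* For large $R$ the function $\frac\theta2\log\frac{\eta^2+R^2}{\eta^2+1}$ is feasible, by (F3). Since $\mathcal V$ is convex, so is $\mathcal B$, which is therefore continuous on $(0,\infty)$. Continuity at $\infty$ follows by approximating $\ell$ from above, in $L^1$, by functions in $C_c^\infty$.

The definition of $\mathcal V$ also makes sense for finite measures $U$. If $\mathcal V(U)<\infty$, then $|\partial|U$ is a finite measure with transform $|k|\hat U(k)$. Hence $|\hat U(k)|\le C/(1+|k|)$, and by the Hausdorff–Young inequality
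$$U\in L^1\cap L^3,\qquad |\partial|U\text{ has total mass zero.} \tag{7}$$
Since $|\partial|\phi$ is continuous and vanishes at infinity, a vague limit point of a minimizing sequence is feasible. So the infimum is attained. It equals $\frac1\pi\int\ell$ exactly when $\ell$ itself is feasible. ∎

### 3.2. General design

By Lemma 1 it suffices to treat finite $\theta$. Fix $\varepsilon>0$. We construct $S=QH$. The factor $H$ attenuates the disturbance and contains almost all the states. The factor $Q$ has bounded order and shapes the noise response.

**Lemma 2.** Choose the time unit so that $\omega_c=1$. There are $\delta,C>0$, $\theta'<\theta$ and $a\in(0,\mathcal B(\theta)+\varepsilon)$ with the following property. For every large $\lambda$ there is a real rational $H$ of degree at most $\theta'\lambda$, with $H(\infty)=1$, such that:

(a) its zeros and poles lie in $\{|s|\le C,\ \operatorname{Re}s\le-1/(C\lambda)\}$;

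(b) $|H(i\eta)|\le2$ for all $\eta$, and $|H(i\eta)|\le2\exp\big(-\lambda\ell((|\eta|-\delta)_+)-\lambda\delta\big)$ for $|\eta|\le1+\delta$;

(c) $\Omega:=\frac1\pi\int_{\mathbb R}\log(1/|H(i\eta)|)\,d\eta\sim a\lambda$.

*Proof.* **Smoothing.** By Lemma 1 and symmetrization, there is an even $U\ge\ell$ with $\mathcal V(U)<\theta$ and $\frac1\pi\int U<\mathcal B(\theta)+\varepsilon$. Let $\psi\ge0$ be an even function in $C_c^\infty$ that equals $1$ on $[-2,2]$. Put
$$V=P*U(\cdot/(1+\gamma))+\gamma\psi,$$
where $P$ is a Poisson kernel. Dilation preserves $\mathcal V$, and convolution with $P$ does not increase it. So for small $\gamma$ we have $\theta':=\mathcal V(V)<\theta$ and $\frac1\pi\int V<\mathcal B(\theta)+\varepsilon$.

Monotonicity and $\ell(0+)=1$ give, for small $\delta\le\gamma/10$,
$$\ell(\eta'/(1+\gamma))\ge\ell((|\eta|-\delta)_+)-\gamma/4\qquad\text{whenever }|\eta'-\eta|\le\delta.$$
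Choose $P$ with mass at least $1-\gamma/4$ on $[-\delta,\delta]$. Then $V$ is even, nonnegative and continuous, it vanishes at infinity, and
$$V(\eta)\ge\ell((|\eta|-\delta)_+)+5\delta\qquad(|\eta|\le1+\delta).$$

**Discretization.** Let $\mu=|\partial|V/\pi$. By (7), its positive and negative parts both have mass $\theta'$. The map $z(s)=(1+s)/(1-s)$ sends the left half-plane to the unit disc. Transport $\mu$ to the unit circle by $\eta\mapsto z(i\eta)$. Then
$$V(\eta)=\text{const}-\int\log|z(i\eta)-\zeta|\,d\mu(\zeta).$$
Indeed, by (F3) both sides have the same image under $|\partial|$. Their difference is therefore a polynomial. It is integrable against $d\eta/(1+\eta^2)$, so it is constant.

Replacing $\zeta$ by $\rho\zeta$ in the integrand, with $\rho<1$, replaces $V$ by a Poisson mean $V_\rho$ on the circle. Fix $\rho$ so that $|V_\rho-V|\le\delta$. Approximate each of $\mu^\pm$ weakly by $2\lfloor\theta'\lambda/2\rfloor$ atoms of mass $1/\lambda$, placed in conjugate pairs.

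This produces real rational functions $R$ of degree at most $\theta'\lambda$, with zeros and poles in a fixed compact subset of the open left half-plane. The functions $\lambda^{-1}\log|R|$ converge uniformly in a neighbourhood of $i\mathbb R\cup\{\infty\}$. We normalize $R$ so that the limit on the axis is $W=V_\rho-2\delta$. Thus $V-3\delta\le W\le V-\delta$.

**Factorization.** Let $H$ be the minimum-phase function with $H(\infty)=1$ and
$$|H(i\eta)|^2=\frac{1+R(\infty)^2}{1+|R(i\eta)|^2}.$$
Its degree is at most that of $R$. Since $W(\infty)<0$, we have $|R(s)|<1$ for $|s|\ge C$, and (b) follows.

The zeros of $H$ are poles of $R$, and the poles of $H$ solve $R(s)R(-s)=-1$. This equation has no solution with $|s|\ge C$. Near the axis $|R'/R|\le C\lambda$, and on the axis $R(s)R(-s)>0$. So there is no solution within distance $c/\lambda$ of the axis. This proves (a).

For $|\eta|\ge C$, the Schwarz lemma applied to the even function $R(s)R(-s)-R(\infty)^2$ gives $\big|\log|H(i\eta)|\big|\le C'\eta^{-2}$. For $|\eta|\le C$, the function $\lambda^{-1}\log(1/|H|)$ tends uniformly to $W_+$. Hence (c) holds with $a=\frac1\pi\int W_+$. ∎

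**Terminal levels.** Now change the time unit so that $\Omega=1$. Then $\omega_c\sim1/(a\lambda)$. The $O(\lambda)$ zeros $z_j$ and poles $p_j$ of $H$ have modulus $O(1/\lambda)$, and their distance from the axis is at least $c/\lambda^2$. By (F3), $\sum(z_j-p_j)=1$. Expanding the logarithm and summing the partial fractions of $H'/H$ gives
$$\begin{aligned}&\log H(s)=-\frac1s+O\Big(\frac1{\lambda|s|^2}\Big),\qquad \Big|\frac{H'}H\Big|\le\frac C{|s|^2}&&(|s|\ge C/\lambda),\\ &|H'/H|\le C\lambda^3&&(s\in i\mathbb R).\end{aligned} \tag{8}$$
In particular, $H\to e^{-1/s}$ uniformly outside every neighbourhood of $0$. Also, $\omega^3H'(i\omega)$ is bounded on bounded intervals, uniformly in $\lambda$.

Let $\beta(s)=(s/(s+1))^{2n+3}e^{-1/s}$, and let $\Pi_0$ be the polynomial part of $s^n/\beta$ at infinity. Lemma 3(ii) in Appendix A provides a real, stable, strictly proper rational $v$, depending only on $n$ and $\varepsilon$, such that
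$$K_0=s^n-(\Pi_0+v)\beta\quad\text{satisfies}\quad\|K_0\|_1\le\kappa_n+\varepsilon.$$
Let $\Pi$ be the polynomial part of $s^n(1+1/s)^{2n+3}/H$ at infinity, so that $\Pi\to\Pi_0$. Define
$$S=QH,\qquad Q=\frac{s^{n+3}(\Pi+v)}{(s+1)^{2n+3}}. \tag{9}$$
By the choice of $\Pi$, the function $K=s^n(1-S)$ is strictly proper. Hence (9) is realized by a cascade (3) with at most $\theta'\lambda+O(1)<p$ states.

**Noise term.** The difference $K-K_0$ is holomorphic outside a fixed disc, vanishes at infinity, and tends to zero uniformly there. On bounded parts of the axis it tends to zero boundedly, and its derivative stays bounded by (8). By (F1),
$$\|K\|_1\le\kappa_n+\varepsilon+o(1).$$
The same estimates and (F1) give
$$\|s^j(1-S)\|_1+\|s^{j-n}S\|_1\le C\qquad(0\le j<n). \tag{10}$$

**Disturbance term.** Use the variable $\eta=\omega/\omega_c$ and put $\Sigma(\eta)=S(i\omega_c\eta)$. Since $Q$ and $Q'$ are bounded on the axis, (8) gives $|\Sigma|\le C|H|$ and $|\Sigma'|\le C\lambda^2|H|$.

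Fix points $0=a_0<\dots<a_{m-1}<1<a_m$ and a smooth even partition of unity $\psi_0,\dots,\psi_m$ with the following supports. For $j<m$, $\psi_j$ is supported in $\{a_j\le|\eta|\le a_j+\delta\}$. The last function $\psi_m$ is supported in $\{|\eta|\ge a_m\}$. By Assumption 3, with $D(0)=M_0$,
$$D(a_j\omega_c)\le N\omega_c^ne^{\lambda(\ell(a_j)+o(1))}\quad(j<m),\qquad D(a_m\omega_c)\le N\omega_c^ne^{-c\lambda}. \tag{11}$$
To see the last bound, note that $\log(D(\eta\omega_c)/N\omega_c^n)$ is concave in $\log\eta$. It exceeds $\lambda/2$ at a fixed small $\eta$, and it is at most $C$ at $\eta=\sqrt{a_m}$.

For $j\ge1$, choose $k$ such that $M_k(a_j\omega_c)^{-k}$ is at most twice the bound in (11). For $j=m$ this forces $k\ge1$. Applying the multiplier $\Sigma\psi_j$ to $d$ is the same as applying $\Sigma\psi_j\cdot(a_j/i\eta)^k$ to $(a_j\omega_c)^{-k}d^{(k)}$.

The functions $\psi_j\cdot(a_j/\eta)^k$ and their derivatives are bounded in $L^2$ uniformly in $k$. This is because $\psi_j\le C(1-a_j/|\eta|)$ on its support and $k(1-t)t^k\le1$ on $[0,1]$. By (F1), the multiplier has peak-to-peak gain at most $C\lambda\sup_{\operatorname{supp}\psi_j}|H|$. The same holds for $\Sigma\psi_0$, which we apply to $d$ itself.

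Lemma 2(b) and (11) now give, for large $\lambda$,
$$\sup|Sd|\le N\omega_c^ne^{-c\lambda}\qquad(d\in\mathcal D). \tag{12}$$
Since $Q$ vanishes to order $n+3$ at zero, the same proof gives (12) for $s^{j-n}S$, $0\le j<n$.

In the original time unit $\Omega\sim a\lambda\omega_c$, and the error (4) is at most $(\kappa_n+\varepsilon+o(1))N\Omega^n$. As $\varepsilon$ is arbitrary, this is the required upper bound on $E_p$. Letting $\theta\to\infty$ gives the upper bound on $E_\infty$.

### 3.3. Optimality

**Reduction of arbitrary observers to (2).** Let $h$ be continuous and compactly supported in $\{0<|\omega|<\omega_c\}$, with $h(-\omega)=\overline{h(\omega)}$. Put
$$x_h(t)=\int h(\omega)e^{i\omega t}d\omega,\qquad \|h\|_*=\int\frac{|h(\omega)||\omega|^n}{D(\omega)}\,d\omega.$$
If $\|h\|_*\le1$, then $x_h^{(n)}\in\mathcal D$. If also $|x_h|\le N$ for $t\le0$, then both $x_h$ and $-x_h$ can produce the data $y=u=0$ up to time $0$. Therefore
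$$|x_h^{(n)}(0)|\le E_\infty\max\Big\{\|h\|_*,\ N^{-1}\sup_{t\le0}|x_h(t)|\Big\}.$$
The functions $x_h$ vanish at infinity. By the Hahn–Banach and Riesz representation theorems, there is a real measure $\varkappa$ on $[0,\infty)$, of variation at most $E_\infty/N$, such that
$$\Big|x_h^{(n)}(0)-\int x_h(-t)\,d\varkappa(t)\Big|\le E_\infty\|h\|_*\quad\text{for all }h.$$
Its Laplace transform $K$ satisfies (2) with $E=E_\infty$.

**The limiting attenuation.** Take any family $K$ satisfying (2), and choose the time unit so that $\lambda\omega_c=1$. Pass to a sequence $N\to0$ along which $E/N$ tends to its lower limit $e_0$. We may assume that $e_0<\infty$ and $E/N\le A$. Put
$$T(s)=\frac{s^n-K(s)}{(A+1)(s+1)^n},\qquad U_N(\eta)=\frac1\lambda\log\frac1{|T(i\eta/\lambda)|}.$$
Then $|T|\le1$ in the right half-plane, and $U_N(\eta)\ge\Lambda(\omega_c\eta)/\lambda$ almost everywhere. By (F2),
$$\log|T(s)|\le-\frac1\pi\int\frac{s\,U_N(\eta)}{s^2+\eta^2/\lambda^2}\,d\eta\qquad(s>0). \tag{13}$$
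At $s=A+1$ we have $|s^n-K|\ge1$, so
$$\int\frac{U_N(\eta)}{1+\eta^2/\lambda^2}\,d\eta\le C. \tag{14}$$

Along a subsequence, $U_N$ converges vaguely to a finite measure $U\ge\ell$. The measures defining $K$ also converge vaguely, to a measure whose transform $\bar K$ satisfies $\|\bar K\|_1\le e_0$. Put $a=\frac1\pi\int U$. Passing to the limit in (13) gives
$$|s^n-\bar K(s)|\le(A+1)(s+1)^ne^{-a/s}\qquad(s>0).$$
Lemma 3(i) yields $e_0\ge\kappa_na^n$. Since $a\ge\mathcal B(\infty)$, this proves the lower bound for $E_\infty$ and for $\theta=\infty$.

**The order constraint.** If $K$ comes from a linear observer of order at most $p$, then $T$ has at most $p+n$ zeros and $p+n$ poles. By (F3),
$$\Big|\int U_N\,|\partial|\phi\Big|\le\frac{2\pi(p+n)}\lambda\qquad(\phi\in C_c^\infty,\ |\phi|\le1).$$
We have $|\partial|\phi=O(\eta^{-2})$, and (14) gives $\int_{|\eta|>R}U_N\eta^{-2}\le C(R^{-2}+\lambda^{-2})$. So the inequality passes to the limit and $\mathcal V(U)\le\theta$. By (7), $U$ is a function. It is therefore feasible, and $a\ge\mathcal B(\theta)$. This completes the proof of Theorem 1. ∎

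The order constraint used linearity. The next result limits what nonlinear observers can save. It uses the Borsuk–Ulam theorem in the manner of [16].

**Proposition 2.** Let Assumptions 1–3 hold. Consider observers with a state $\xi(0)\in\mathbb R^p$ that, for $u=0$, depends continuously on the past of $y$ in the supremum norm. Suppose that $\xi(0)$ and the data on $[0,t]$ determine $\hat d(t)$. If $p\le\lambda/(3\log\lambda)$, their errors satisfy $E/E_\infty\to\infty$.

*Proof.* Fix $\eta_0>0$ with $\ell(\eta_0)>0.9$. Put $\omega=\eta_0\omega_c$ and $q=\lceil(p+n+1)/2\rceil$. Consider the real functions
$$h(t)=\sum_{0<|j|\le q}h_je^{ij\omega t/q},\qquad h(0)=\dots=h^{(n-1)}(0)=0,\qquad \sum|h_j|=Ne^{\Lambda(\omega)}.$$
They form a sphere of dimension at least $p$, and each has $h^{(n)}\in\mathcal D$. By the Borsuk–Ulam theorem, the noise-free pasts of some pair $\pm h$ give the same state.

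After time $0$, both signals can produce $y=0$ as long as $|h|\le N$. During that time $|h^{(n)}|\le E$. Hence $|h|\le N$ on $[0,\tau]$, where $\tau=(N/E)^{1/n}$.

Put $\alpha=\min(\omega\tau/q,\pi)$. Lagrange interpolation at $2q+1$ equally spaced points of an arc of length $\alpha$ gives
$$\sum|h_j|\le N\,\frac{(4\pi q/\alpha)^{2q}}{(2q)!}\le N\Big(\frac{2\pi e}\alpha\Big)^{2q}.$$
Thus $\alpha\le2\pi e\cdot e^{-\Lambda(\omega)/2q}\le C\lambda^{-2.7}$. It follows that $E\ge N(\omega_c\lambda^{1.7})^n$ for large $\lambda$. Comparison with (5) finishes the proof. ∎

### 3.4. Closed-loop design

We return to the nonlinear plant (1) on $t\ge0$, with $x$ the tracking error. Smoothness is now required only of the ideal input $u^*$ that holds $x$ at zero. No bound on the closed-loop signals is assumed.

**Theorem 2.** Let Assumption 1 hold, let the class $\mathcal D$ satisfy Assumption 3, let $p/\lambda\to\theta\in(0,\infty)$, and let $\varepsilon>0$. There are $\gamma,C>0$ and a design (9) with the following property. Suppose that $f,g,d^*$ are continuous and locally Lipschitz in $\mathbf x$. Suppose that, for some $L$ and some $u^*$ with $\hat gu^*\in\mathcal D$,
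$$|f+d^*+gu^*|\le L\|\mathbf x\|,\qquad |g/\hat g-1|\le\gamma\qquad\text{for all }(\mathbf x,t).$$
Then, for all $N$ below a threshold depending on $L$, the controller $\hat gu=-(K/S)y$ has order less than $p$. Every closed-loop solution exists for all $t\ge0$ and satisfies
$$\limsup_{t\to\infty}|x|\le CN,\qquad \limsup_{t\to\infty}|\hat g(u-u^*)|\le(1+\varepsilon)E_p.$$
Even for $f=0$ and $g=\hat g$, no stabilizing linear time-invariant controller of order $p$ guarantees a second bound below $(1-o(1))E_p$.

*Proof.* Choose (9) with error at most $(1+\varepsilon/2)E_p$. Write $S=s^nR/A$ with $A$ Hurwitz. Then $K/S=(A-s^nR)/R$ is strictly proper, and the nominal characteristic polynomial is $A$.

Put $e=\hat g(u-u^*)$, $d_0=-\hat gu^*$ and $d=d_0+\Delta$. Then
$$\Delta=f+d^*+gu^*+(g/\hat g-1)e,\qquad |\Delta|\le L\|\mathbf x\|+\gamma|e|.$$
Up to exponentially decaying terms,
$$e=Sd_0-Kw-(1-S)\Delta,\qquad x^{(j)}=s^{j-n}S(d_0+\Delta)-s^j(1-S)w\quad(0\le j<n).$$
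In the original time unit $\Omega\to\infty$. Hence (10) and (12) give
$$\limsup|\Delta|\le C(\gamma+L/\Omega)\big(N\Omega^n+\limsup|\Delta|\big).$$
The same inequality holds for suprema over finite intervals, with an added constant for the initial state. If $C(\gamma+L/\Omega)\le\frac12$, that version shows that $\Delta$ is bounded and the solution is global. Then $\limsup|\Delta|\le2C(\gamma+L/\Omega)N\Omega^n$. Since $N\Omega^n\le CE_p$, both claims follow for small $\gamma$ and $N$.

For the converse, a stabilizing controller $\hat gu=-C_0y$ gives $e=(1-K/s^n)d-Kw$, where $K=s^nC_0/(s^n+C_0)$. This $K$ is stable and proper, has degree at most $p+n$, and satisfies (2) with $E$ the guaranteed bound. Section 3.3 applies. ∎

## 4. Explicit examples

### 4.1. Analytic disturbances

*Methodology.* Let $M_k=MB^kk!$. By Remark 1, $\ell=(1-|\eta|)_+$. Hence
$$|\partial|\ell(\eta)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\ell'(t)}{\eta-t}\,dt=\frac1\pi\log|1-\eta^{-2}|.$$
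This function has integral zero and is positive exactly for $|\eta|<1/\sqrt2$. Therefore
$$\theta^*=\frac2{\pi^2}\int_0^{1/\sqrt2}\log(\eta^{-2}-1)\,d\eta=\frac{4\log(1+\sqrt2)}{\pi^2}=0.357\ldots$$

*Results.* Let $p/\log(1/N)\to\theta>0$. Linear observers of order $p$ reach the optimal error
$$E_\infty\sim\kappa_nN\Big(\frac B\pi\log^2\frac1N\Big)^n$$
if and only if $\theta\ge4\log(1+\sqrt2)/\pi^2$. Asymptotically, this is one state per 24.3 dB of disturbance-to-noise ratio, for every $n$, $M$ and $B$.

The threshold is finite for every Gevrey index $\sigma>0$. Indeed, $\ell'$ is compactly supported, has mean zero, and lies in $L^q$ for some $q>1$. Its Hilbert transform is therefore integrable.

### 4.2. Band-limited disturbances

*Methodology.* Let $M_k=MB^k$, so that $\ell$ is the indicator of $(-1,1)$. Let $\mathsf K,\mathsf K'$ be the complete elliptic integrals of the first kind for the modulus $1/b$ and its complement. Choose $b>1$ with $\theta=2\mathsf K/(\pi\mathsf K')$.

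Define even continuous functions $U_b$ and $\phi$ that are constant on $[-1,1]$, vanish for $|\eta|\ge b$, and satisfy
$$-U_b'=\frac b{\mathsf K'\sqrt{(\eta^2-1)(b^2-\eta^2)}},\qquad -\phi'=\sqrt{\frac{b^2-\eta^2}{\eta^2-1}}\qquad(1<\eta<b).$$
Then $U_b=1$ on $[-1,1]$. By the Plemelj formulas, $|\partial|U_b-iU_b'$ and $1+|\partial|\phi-i\phi'$ are the boundary values from above of
$$-\frac b{\mathsf K'\sqrt{(z^2-1)(z^2-b^2)}}\qquad\text{and}\qquad\sqrt{\frac{z^2-b^2}{z^2-1}},$$
respectively, with the roots positive for $z>b$. Consequently:

- $|\partial|U_b$ is positive for $|\eta|<1$, zero for $1<|\eta|<b$, and negative for $|\eta|>b$. Its positive mass is $2\mathsf K/\mathsf K'$, so $\mathcal V(U_b)=\theta$.
- The function $\chi=1+|\partial|\phi$ is nonnegative, and it vanishes for $1<|\eta|<b$.

For every feasible $U$ we obtain
$$\int U=\int U\chi-\int\phi\,d(|\partial|U)\ge\int_{-1}^1\chi-\pi\theta\,\phi(0).$$
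The identity follows by mollifying $\phi$, since $|\partial|\phi\in L^{3/2}$ and $U\in L^3$. The inequality uses $0\le\phi\le\phi(0)$ and (7). Equality holds for $U=U_b$, so
$$\mathcal B(\theta)=\frac1\pi\int U_b=\frac2\pi\int_1^b\eta\,|U_b'|\,d\eta=\frac b{\mathsf K'}.$$

*Results.* Let $\vartheta_4(q)=\sum_{j\in\mathbb Z}(-1)^jq^{j^2}$. Jacobi's identity gives $\mathsf K'/b=\frac\pi2\vartheta_4(e^{-\pi\mathsf K/\mathsf K'})^2$. Hence, if $p/\log(1/N)\to\theta\in(0,\infty)$,
$$E_p\sim\kappa_nN\left(\frac{2B\log(1/N)}{\pi\,\vartheta_4(e^{-\pi^2\theta/2})^2}\right)^n,\qquad \frac{E_p}{E_\infty}\to\vartheta_4(e^{-\pi^2\theta/2})^{-2n}.$$
The profile $U_b$ is the limiting attenuation of the classical elliptic (Zolotarev–Cauer) filter. Here $\theta^*=\infty$, but the excess error decays exponentially in $\theta$:

| $\theta$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|
| $\lim\,(E_p/E_\infty)^{1/n}$ | 5.36 | 1.45 | 1.03 |

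## 5. Conclusions

For smooth disturbances and small noise, the limit on useful depth suggested in [4] has an exact counterpart. The area under the attenuation profile determines the accuracy, and the variation of its Bode phase determines the number of states. The measure $|\partial|U$ of the optimal profile supplies the tuning.

The results are asymptotic and give no rate of convergence. The terminal levels add a number of states that depends on $n$ and $\varepsilon$, and this may dominate at practical noise levels. The sharp threshold is proved for linear time-invariant observers. For nonlinear observers a factor of order $\log\lambda$ in the required order remains open.

## Appendix A. Auxiliary results

We use three classical facts.

**(F1) Carlson's inequality.** If $G(i\omega)$ and its derivative lie in $L^2(\mathbb R)$, then $G$ has an integrable kernel and $\|G\|_1^2\le\|G\|_{L^2}\|G'\|_{L^2}$.

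**(F2) Poisson–Jensen inequality.** If $T$ is bounded and holomorphic in the right half-plane, then for $s>0$
$$\log|T(s)|\le\frac1\pi\int\frac{s\log|T(i\omega)|}{s^2+\omega^2}\,d\omega.$$

**(F3) Bode's relations.** For $z\in\mathbb C$, the distribution $-\frac1\pi|\partial|\log|\eta-z|$ is a probability measure. It is a Poisson kernel, or the unit mass at $z$ if $z$ is real. If $H=\prod(s-z_j)/(s-p_j)$ is real and all $z_j,p_j$ lie in the open left half-plane, then
$$\frac1\pi\int_{\mathbb R}\log\frac1{|H(i\omega)|}\,d\omega=\sum(z_j-p_j).$$

**Lemma 3.** (i) Let $K$ be the Laplace transform of a finite measure on $[0,\infty)$, and let $a>0$. If $s^n-K(s)=O(e^{-a/s})$ as $s\downarrow0$, then $\|K\|_1\ge\kappa_na^n$.

(ii) Let $\beta$ and $\Pi_0$ be as in Section 3.2. For every $\varepsilon>0$ there is a real, stable, strictly proper rational $v$ with $\|s^n-(\Pi_0+v)\beta\|_1\le\kappa_n+\varepsilon$.

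*Proof.* For $K(s)=\int e^{-st}d\varkappa(t)$ put $m(b)=\int\cos(b\sqrt t)\,d\varkappa(t)$. The Gaussian integral and the identity $\kappa_n\Gamma(n+\frac12)=\sqrt\pi$ give
$$s^n-K(s)=\frac1{\sqrt{\pi s}}\int_0^\infty e^{-\tau/s}h(\tau)\,d\tau,\qquad h(\tau)=\frac{\kappa_n\tau^n-m(2\sqrt\tau)}{\sqrt\tau},\qquad \operatorname{Re}s>0. \tag{15}$$

(i) The entire function $\int_0^ae^{z(a-\tau)}h(\tau)\,d\tau$ has exponential type and is bounded for $\operatorname{Re}z\le0$. By (15) and the hypothesis, it is also bounded on the positive axis. The Phragmén–Lindelöf principle in the two right quadrants shows that it is bounded, hence constant. It tends to zero as $z\to-\infty$, so it vanishes identically. Thus $h=0$ on $(0,a]$, and $\kappa_na^n=m(2\sqrt a)\le\|K\|_1$.

(ii) We first construct an even $m\in C_c^\infty$ that equals $\kappa_n(b/2)^{2n}$ on $[-2,2]$ and is the Fourier transform of a function $\varphi$ with $\int|\varphi|\le\kappa_n+\varepsilon/2$.

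Let $\operatorname{tri}$ be the $4$-periodic triangle wave with $\operatorname{tri}(b)=b$ on $[-1,1]$. The moduli of its Fourier coefficients sum to $1$; this is the fact behind M. Riesz's proof of Bernstein's inequality. So $\kappa_n(\frac T2\operatorname{tri}(b/T))^{2n}$ is the transform of a measure of variation at most $\kappa_n(T/2)^{2n}$.

Average over $T\in[2,2+\gamma]$ with a smooth, compactly supported probability density. The result is smooth and has the required values on $[-2,2]$. Multiply it by the convolution of $1_{[-R-3,R+3]}$, $\frac1{2R}1_{[-R,R]}$ and an even mollifier supported in $[-1,1]$. This cutoff equals $1$ on $[-2,2]$, and its kernel has norm at most $\sqrt{1+3/R}$ by the Cauchy–Schwarz inequality. Small $\gamma$ and large $R$ give $m$.

Put $K_*(s)=\int\varphi(t)e^{-st^2}dt$. It has an integrable causal kernel, and $\|K_*\|_1\le\kappa_n+\varepsilon/2$. In (15), the corresponding $h$ is smooth, vanishes on $[0,1]$, and equals $\kappa_n\tau^{n-1/2}$ for large $\tau$. Integrating by parts $j$ times gives
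$$e^{1/s}\big(s^n-K_*(s)\big)=\frac{s^{j-1/2}}{\sqrt\pi}\int_0^\infty e^{-\tau/s}h^{(j)}(1+\tau)\,d\tau.$$
Taking $j$ large shows that
$$v_*=\frac{s^n-K_*}\beta-\Pi_0$$
is bounded near $0$ in the right half-plane and is $C^1$ on the axis. It is also bounded at infinity.

Let $\zeta\in C_c^\infty(i\mathbb R)$ equal $1$ near $0$. By (F1), the functions $\zeta v_*$, $(1-\zeta)(s^n/\beta-\Pi_0)$ and $(1-\zeta)/\beta-1$ have integrable kernels. Since $K_*$ has one, so does $v_*$. This kernel is causal, because $v_*$ is bounded and holomorphic in the right half-plane.

The functions $t^je^{-t}$ span a dense subspace of $L^1(0,\infty)$, and $\|\beta\|_1<\infty$ by (F1) applied to $\beta-1$. So there is a real, stable, strictly proper rational $v$ with $\|(v-v_*)\beta\|_1\le\varepsilon/2$. Since $s^n-(\Pi_0+v_*)\beta=K_*$, the claim follows. ∎
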